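# How Long Must the Window Be? Regret Exponents of Finite-Window Policies for Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-armed Gaussian bandit whose means jump together, by at least $\Delta_m$, at rate $\lambda$. We ask how well a player can do if it remembers only its last $w$ plays and rewards, and we find the exponent of the minimax regret per slot as $\lambda\to0$. The regret is $\lambda^{o(1)}$ below the length $w\approx\frac12\log_2\ln\ln(1/\lambda)$. From just above this length up to $4\sigma^2\Delta_m^{-2}\ln(1/\lambda)$, it is $\lambda^{1/2+o(1)}$. The exponent then follows an explicit curve and reaches its largest possible value, one, at $w\approx30.67\,\sigma^2\Delta_m^{-2}\ln(1/\lambda)$. Finally, we treat radio access technique (RAT) selection with two known channel states, where the curve is a quarter of an ellipse.

## 1 Introduction

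In a non-stationary multi-armed bandit, old rewards eventually become misleading, and many algorithms therefore work with a window of recent observations. The TS-CD algorithm of Ghatak [1] is an example. It is designed for two Gaussian arms whose means change simultaneously at Poisson times. After a Thompson sampling phase, it commits to one arm and watches for a change by comparing the averages over two adjacent windows.

The analysis in [1] chooses window lengths for this particular test. We ask what a window of a given length is worth to *any* policy. TS-CD also keeps a counter and a posterior. To isolate the role of the window, we allow no memory outside it.

**Related Work:** Sliding-window UCB [2] has regret per slot of about $\sqrt\lambda$ with a window of about $\lambda^{-1/2}$, up to logarithms. The lower bound in [2] exploits the fact that a policy which seldom explores is slow to recover, and we use this idea too. The algorithms of [3], [4] use window tests, but also keep clocks and running statistics. For simultaneous changes, forced exploration is removed in [5], [6] by means of growing windows. Window-limited change detection is studied in [7], [8], and window decoders for a passively observed two-regime signal in [9].

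Policies that see only the last $w$ trials were introduced by Robbins [10] for stationary Bernoulli arms; see also [11], [12]. Hellman and Cover [13], [14] solved the related finite-state problem, and Wilson [15] considered a geometric horizon. The work closest to our short-window construction is that of Geiger, Eloy and Wyart [16]. For Bernoulli rewards, they store a confidence level in a circulating word of actions and update it in Gray order. We borrow this idea.

A window of Gaussian rewards has a continuum of states and unbounded likelihood ratios, so the finite-state lower bounds do not apply to it. To our knowledge, the optimal dependence of the regret on the window length and the change rate has not been determined before.

### 1.1 Contributions and Organization

Write $L=\ln(1/\lambda)$. Section 2 gives the model, and Sections 3 and 4 prove the following.

- For each fixed $w\ge16$, the minimax regret per slot is $\lambda^{\Theta(1/\sqrt{\ln L})}$. A window of length $(\frac12+o(1))\log_2\ln L$ is necessary for any positive regret exponent, and it already gives the exponent $\frac12$. The lower bound rests on a new martingale inequality.
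- The exponent stays at $\frac12$ until $w\approx4\sigma^2L/\Delta_m^2$. We compute it for all longer windows and give a detector that attains it. The exponent one requires $w\approx30.67\,\sigma^2L/\Delta_m^2$. The test of [1], suitably tuned, attains it with the constant $32$.
- For two known channel states, we obtain the exponent in closed form, and the corresponding constant is $2$.

## 2 The Finite-Window Bandit Setting

We measure rewards in units of the noise standard deviation, so $\sigma=1$. Each slot $t\ge2$ is a change slot with probability $\lambda$, independently. An *environment* is a deterministic sequence of mean pairs in $[0,B]^2$, and each change moves to the next pair. As in [1], the two means of a pair differ by at least $\Delta_\mu>0$, and each change moves each mean by at least $\Delta_m>0$. We assume $B\ge2\Delta_\mu+2\Delta_m$.

Given the means, the rewards $X_{i,t}$ are independent Gaussians of unit variance. They are defined for both arms, but only the reward of the played arm $A_t$ is seen.

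The *window* $Z_t$ consists of the last $w$ plays and their observed rewards. A *$w$-window policy* draws $A_{t+1}$ from a distribution that depends only on $Z_t$. This rule and the initial window may depend on $\lambda,\Delta_\mu,\Delta_m,B$. The positive constants $c,C$ depend only on $\Delta_\mu,\Delta_m,B$, and $\lambda$ is always sufficiently small.

**Regret:** Let $\mathcal R(T)$ be the regret over $T$ slots against the currently better arm. Define

$$\mathcal R^*(w,\lambda)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{T},\qquad \mathcal E(w,\lambda)=\frac{\ln\mathcal R^*(w,\lambda)}{\ln\lambda}.$$

The exponent $\mathcal E$ is nondecreasing in $w$. A *mistake* is a play of the worse arm. We write $r$ for a policy's worst-case long-run expected number of mistakes per slot. Its worst-case regret per slot lies between $\Delta_\mu r$ and $Br$, so it suffices to study $r$.

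Our lower bounds use only environments that alternate between

$$P_v=(v,0)\quad\text{and}\quad Q_v=(v+\Delta_m,B),\qquad \Delta_\mu\le v\le\Delta_\mu+\Delta_m. \tag{1}$$

These also satisfy the further condition in [1] that any two levels of an arm are equal or $\Delta_m$-separated. In them, the better arm flips with probability $\lambda$ in each slot, independently of the past. Hence every policy has

$$r\ge\lambda. \tag{2}$$

**Monitor-and-Compare:** A window is *quiet* if all its plays are of the same arm. Our policies have the following form.

> **Algorithm 1.** In each slot:
> 1. If the window is quiet, apply a *detector* to its rewards and toss a coin with success probability $\gamma$. If the detector fires or the coin succeeds, raise an *alarm* by switching arm. Otherwise repeat the arm.
> 2. If the window is not quiet, follow a *session rule*.

A *session* runs from an alarm until the window is quiet again. We describe the components by five bounds.

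- Under constant means, a session ends on the worse arm with probability at most $p_e$.
- From any point of a session, its expected remaining length is at most $\tau\ge1$ if the means stay constant from then on.
- On $w$ rewards of the better arm with constant mean, the detector fires with probability at most $\alpha$.
- On $2w$ rewards of an arm with a single change at their midpoint, the probability that it fires on none of the $w+1$ windows is at most $\beta$.
- A *bad stretch* is a maximal run of slots, with no change after the first, whose preceding windows are quiet on the currently worse arm. Given the past, its expected remaining length is at most $H$. Because of the coin, we may always take $H\le1/\gamma$.

## 3 Mathematical Characterization of the Regret Exponent

Algorithm 1 loses reward in three ways: it spends time in sessions, a session may select the worse arm, and a change may be missed. We first bound these losses and construct the components. We then prove lower bounds for all window policies.

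**Lemma 1.** *If $\gamma\ge\max\{\alpha,\lambda\}$, then Algorithm 1 has $r\le Cw\,(\gamma\tau+p_e+\lambda\beta H)$.*

*Proof.* We may assume $p_e+\lambda\tau\le\frac12$, since otherwise the claim is trivial. All rates below are long-run expected numbers per slot. Let $\varkappa$ be the rate of sessions.

A session contains a change with probability at most $\lambda\tau$. Apart from the first slot, a bad stretch begins at a change or just after a session that ended on the worse arm. Each bad stretch contains at most one alarm. Alarms on the better arm have rate at most $\gamma+2\alpha+w\lambda$. Therefore

$$\varkappa\le\gamma+2\alpha+w\lambda+\lambda+\varkappa(p_e+\lambda\tau),$$

which gives $\varkappa\le Cw\gamma$.

Every mistake lies in a session or a bad stretch. Cutting sessions at the changes shows that session slots have rate at most $(\varkappa+\lambda)\tau$. Bad stretches that begin without a change contribute at most $\varkappa(p_e+\lambda\tau)H$.

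A bad stretch that begins at a change lasts more than $w+1$ slots only if the detector misses that change or another change occurred in the preceding $w$ slots. These stretches contribute at most $\lambda(w+1)+\lambda(2\beta+w\lambda)H$. Add the contributions and use $\lambda\le\gamma\le1/H$. ∎

A session must gather more evidence than a short window can hold. It does so with two counters. One is written in the actions. The other is read from the rewards, by waiting until they happen to pass through a list of small intervals in order.

**Lemma 2.** *Fix $\eta\in(0,\frac14]$. For $w\ge16$ there are a session rule and an integer $N\ge\min\{\lfloor L\rfloor,2^{w-C\sqrt w}\}$ such that*

$$\tau\le CwL\lambda^{-\eta},\qquad p_e\le\exp\big(-c\eta NL/\sqrt{\ln L}\big).$$

*Proof.* *Storage.* We write the bit 1 by switching arm and the bit 0 by repeating it. Put

$$k=\lfloor\sqrt w\rfloor-1,\qquad q=\lfloor(w-k-4)/k\rfloor,\qquad n=k+1+qk.$$

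Then $k,q\ge3$ and $n\le w-3$. A *frame* is an $n$-bit word. It consists of the marker $1^k$, a 0, and then $q$ groups, each made of $k-1$ data bits and a 0. It has $D=q(k-1)\ge\max\{6,w-C\sqrt w\}$ data bits.

A session writes consecutive frames, the alarm being the first bit, and then writes zeros until the window is quiet. The word $1^k$ occurs only as a marker, so the window determines the current position as follows.

- If the last $i$ bits begin with $1^k$ for some $k\le i\le n$, then exactly $i$ bits of the current frame have been written.
- Otherwise, if the last bit is 1, a marker is being written.
- Otherwise the final zeros are being written.

At each data slot, and at the end of a frame, the last $n$ bits contain the latest value of every data bit. These values are zero when the session starts. We thus have a $D$-bit register whose bits are rewritten in turn.

*Evidence.* In each frame, let $Y$ be the reward of arm 1 minus that of arm 2 in the last two marker slots. Put $y=\sqrt{\ln L}$ and $J=\lfloor\eta L/(2\ln L)\rfloor$. Split $[y,y+1)$ into equal consecutive intervals $I_1,\dots,I_J$. An *up-run* is completed when the last $J$ values of $Y$ lie in $I_1,\dots,I_J$, in this order. A *down-run* is defined in the same way with $-Y$.

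The first data bit is a flag. When it is written, the previous value $Y'$ is still visible, because $n+3\le w$. The flag is set to 1 exactly when $|Y|\in I_1$, or when its old value is 1 and $(Y',Y)\in\pm(I_{i-1}\times I_i)$ for some $i$. A run is then completed exactly when the flag is 1 and $|Y|\in I_J$.

*Decision.* The next $D-2$ bits hold an integer $j$ modulo $2^{D-2}$ in the cyclic reflected Gray code, initially $j=0$. They are normally copied. In a frame that completes an up-run, each of them is flipped, when its turn comes, if this increases the stored integer by one. Down-runs decrease it in the same way. Every second step of the Gray code flips the same bit, so a run moves $j$ by one, two or three.

The last data bit is chosen so that the frame ends on arm 1 if $j\ge0$, and on arm 2 otherwise. No further frame is written once

$$|j|\ge N:=\min\{\lfloor L\rfloor,\,2^{D-3}-3\}.$$

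In particular, the counter never wraps around.

*Analysis.* Suppose that the means are constant and that arm 1 is better by $g\in[\Delta_\mu,B]$; the other case is symmetric. The values $Y$ are independent $\mathcal N(g,2)$. Let $p_+$ and $p_-$ be the probabilities that $J$ given frames form an up-run and a down-run. Then

$$p_+\ge\Big(\frac{e^{-(y+1)^2/4}}{4J}\Big)^J\ge\lambda^\eta,\qquad \frac{p_-}{p_+}\le e^{-\Delta_\mu yJ}=:z^4.$$

Runs cannot overlap. They therefore form a renewal process with mean spacing $1/(p_++p_-)$, and each is independently a down-run with probability $p_-/(p_++p_-)\le z^4$.

Since $z+z^4z^{-3}\le1$, the process $z^j$ is a supermartingale along the runs. Hence $p_e\le z^N$, which is the stated bound. The drift of $j$ is at least $\frac12$ per run, so $O(N)$ runs suffice in expectation from any counter value. A fresh run is recognized whatever the old flag is. Thus $\tau\le CwN\lambda^{-\eta}$. ∎

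We turn to detection. The means are unknown, so a window reveals a change only by not being flat. The most likely way to miss a change is for the noise to smooth the step, so that *every* window looks nearly flat. We now identify this smoothed profile.

For $s\ge4$, let $x\in(1/e,1]$ be the unique solution of

$$(1+x)^2(1+\ln x)=16/s. \tag{3}$$

Put $\rho=-\frac12\ln x$ and

$$V=x+x^2(1-2\rho),\qquad W=x^2-1+2\rho(1+2x-x^2),\qquad a=\frac{sV}{16},\qquad b=\frac{sW}{16}.$$

Since $2V-W=(1+x)^2(1-2\rho)$, we have

$$2a=1+b. \tag{4}$$

Also, $a<1$ is equivalent to $1+\ln x>x/(1+2x)$. The difference of the two sides increases in $x$ and vanishes at $x^*\approx0.46855$. Let $s^*\approx30.67$ be the value that (3) assigns to $x^*$. Then $a<1$ exactly when $s<s^*$.

Define

$$f(t)=\operatorname{sgn}(t)\min\{1,\max\{x,e^{|t|-1-\rho}\}\}.$$

Let $\bar f(u)$ be the average of $f$ on $[u-1,u+1]$, and let $\phi_u=(f-\bar f(u))\mathbf 1_{[u-1,u+1]}$.

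**Lemma 3.** *In $L^2(\mathbb R)$:*

(a) $\|\operatorname{sgn}-f\|^2=W$.

(b) $\|\phi_u\|^2\le V$ *for all $u$, with equality for $|u|\le\rho$.*

(c) $\operatorname{sgn}-f=\int_{-\rho}^{\rho}\omega(u)\phi_u\,du$, *where* $\omega(u)=e^\rho\cosh\rho\,\operatorname{sech}^2u$.

*Proof.* Part (a) is the evaluation of $2(1-x)^2(1-\rho)+2\int_0^{2\rho}(1-e^{-t})^2dt$.

For (b), by symmetry take $u\ge0$. Direct integration gives $\|\phi_0\|^2=V$, and

$$\tfrac{d}{du}\|\phi_u\|^2=\big(f(u+1)-f(u-1)\big)\big(f(u+1)+f(u-1)-2\bar f(u)\big).$$

For $u\le\rho$ we have $f(u\pm1)=\pm e^{\pm u-\rho}$ and $\bar f(u)=e^{-\rho}\sinh u$, so the derivative is zero. For $\rho<u<1$ we have $f(u+1)=1$, $f(u-1)=-x$ and $2\bar f(u)=1-x+(1+x)(u-\rho)$, so it is negative. For $u\ge1$ the values in the window lie in $[x,1]$, and so $\|\phi_u\|^2\le(1-x)^2/2<x\le V$.

For (c), by symmetry take $t>0$. We have $\int_{-\rho}^\rho\omega=1/x-1$ and $\int_{-\rho}^\rho\omega\bar f=0$. Hence the right side equals $1-x$ for $t\le1-\rho$. For $t=1+v$ with $|v|\le\rho$, it equals

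$$\cosh\rho\,\big[e^v(\tanh\rho-\tanh v)+\operatorname{sech}\rho-\operatorname{sech}v\big]=1-e^{v-\rho},$$

because $e^v\tanh v+\operatorname{sech}v=e^v$. Both sides vanish for $t>1+\rho$. ∎

Part (c) yields a detector, and part (b) yields the matching lower bound. In both proofs, the slot at offset $i$ from a change has the scaled time $t_i=(2i+1)/w$.

**Lemma 4.** *If $w\Delta_m^2/L\to s\in(4,\infty)$, there is a detector with $\alpha\le\lambda^{a-o(1)}$ and $\beta\le\lambda^{b-o(1)}$.*

*Proof.* Discarding one sample if necessary, assume that $w$ is even. For each integer $j$ with $u_j=2j/w\in[-\rho,\rho]$, take the $w$ numbers $f(t_i)$ with $|t_i-u_j|<1$ and subtract their average. Call the resulting vector $\varphi_j$. The detector fires if the inner product of the current rewards with some $\varphi_j$ exceeds $\Theta=\Delta_mwV/4$ in absolute value.

Each $\varphi_j$ has sum zero, and $\|\varphi_j\|^2=\frac w2(V+o(1))$ uniformly in $j$. A union bound gives

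$$\alpha\le2(w+1)\exp\big(-\Delta_m^2w(V+o(1))/16\big)=\lambda^{a-o(1)}.$$

Now let $X$ be the $2w$ rewards around a jump, which by symmetry we take to be upward. Place each $\varphi_j$ on its own offsets, and set $G=\frac2w\sum_j\omega(u_j)\varphi_j$. By Lemma 3(c), $G_i=(\operatorname{sgn}-f)(t_i)+O(1/w)$. By (b) and (c), $\langle\operatorname{sgn}-f,f\rangle=V\int_{-\rho}^\rho\omega$. A miss therefore implies

$$\langle G,X\rangle\le\tfrac{\Delta_mw}{4}\big(\langle\operatorname{sgn}-f,f\rangle+o(1)\big).$$

Since $G$ has sum zero, the Gaussian variable $\langle G,X\rangle$ has mean at least $\frac{\Delta_mw}4(\langle\operatorname{sgn}-f,\operatorname{sgn}\rangle+o(1))$. Its variance is $\frac w2(W+o(1))$. A miss requires a deviation of at least $\frac{\Delta_mw}4(W+o(1))$, which has probability at most $\lambda^{b-o(1)}$. ∎

**Lemma 5.** *If $w\Delta_m^2/L\to s\in[4,s^*)$, every $w$-window policy has $r\ge\lambda^{a+o(1)}$.*

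*Proof.* Let $\Phi$ be the standard normal distribution function. We use a consequence of the Neyman–Pearson lemma. Suppose that an event depends on a unit-covariance Gaussian vector and on independent randomness, and has probability $\Phi(z)$. If the mean is moved a Euclidean distance $d$, its probability lies in

$$[\Phi(z-d),\Phi(z+d)]. \tag{5}$$

Suppose, for a contradiction, that $r\le\lambda^{a'}$ along a sequence $\lambda\to0$, where $a<a'<1$. Realize the policy with independent uniform variables, one per slot. Say that slot $t$ *triggers* if the policy, with that slot's variable, would play arm 2 on a quiet window of arm 1 with rewards $X_{1,t-w},\dots,X_{1,t-1}$.

If $t$ triggers, arm 2 is played in at least one of the slots $t-w,\dots,t$. Applying this in state $P_v$ of (1), we get

$$\mathbb P(\text{trigger under constant mean }v)\le3(w+1)r\le\lambda^{a'-o(1)} \tag{6}$$

for every $v\in[\Delta_\mu,\Delta_\mu+\Delta_m]$.

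Now use the environment with $v=\Delta_\mu$, and put $\ell=\lceil\lambda^{-a}\rceil$. Let $\mathcal C_t$ be the event that the state is $P_v$ in slots $t-2w,\dots,t-1$ and $Q_v$ in slots $t,\dots,t+\ell$. For large $t$, its probability is at least $\lambda/3$.

Let $\mathcal G_t$ be the event that arm 1 is played in all of the slots $t-2w,\dots,t-w-1$. By the Markov property of the state, the long-run average of $\mathbb P(\mathcal G_t^c\mid\mathcal C_t)$ is at most $3wr=o(1)$. Hence $\mathbb P(\mathcal G_t\mid\mathcal C_t)\ge\frac34$ for at least half of the slots $t$. Fix such a slot and condition on $\mathcal C_t$.

For $-w\le i<w$, replace the mean of $X_{1,t+i}$ by $\Delta_\mu+\Delta_m(1+f(t_i))/2$. This does not affect $\mathcal G_t$. By Lemma 3(a), the squared length of the shift is $(2b+o(1))L$. By Lemma 3(b), the new mean vector of every window is within squared distance $(2a+o(1))L$ of a constant vector covered by (6).

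By (5), each of the at most $3w$ windows that meet the modified slots now triggers with probability at most $\lambda^{(\sqrt{a'}-\sqrt a)^2-o(1)}$. All other windows satisfy (6). So, with probability at least $\frac12$ under the new means, $\mathcal G_t$ occurs and none of the slots $t-w,\dots,t+\ell$ triggers.

By (5), this event has probability at least $\lambda^{b+o(1)}$ under the true means. On it, the policy makes at least $\ell$ mistakes in the stationary segment that starts at $t$. Different $t$ give disjoint segments. Using (4),

$$r\ge\lambda^{1+b-a+o(1)}=\lambda^{a+o(1)},$$

a contradiction. ∎

It remains to show that very short windows cannot do much better than Lemma 2. The reason is that the policy has little control over its window: the law of the window $w$ slots ahead is dominated by one fixed measure of mass $2^w$. The next inequality turns this into a bound.

**Lemma 6.** *Let $(M_n,\mathcal F_n)$ be a $[0,1]$-valued martingale with constant $M_0$ and $\mathbb E\,\#\{n:0<M_n<1\}\le1/\lambda$. Let $\nu$ be a measure on $(0,1)$ of mass at most $m$, where $m\ge1$, such that*

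$$\mathbb P(M_{n+1}\in A\mid\mathcal F_n)\le\nu(A)\quad\text{for all Borel }A\subset(0,1).$$

*Let $\xi_{n+1}$ satisfy $\mathbb E[e^{t\xi_{n+1}}\mid\mathcal F_n]\le e^{t^2/2}$ for all real $t$. Then*

$$\mathbb E\sum_{n\ge0}|\xi_{n+1}|\,|M_{n+1}-M_n|\le Cm(M_0+\lambda)\frac{L}{\sqrt{\ln L}}.$$

*Proof.* Let $\psi$ be convex on $[0,1]$, with total increase of slope at most $\Lambda$. Then

$$\mathbb E\sum_n\big[\psi(M_{n+1})-\psi(M_n)-\psi'(M_n)(M_{n+1}-M_n)\big]\le\Lambda M_0. \tag{7}$$

Indeed, after subtracting the tangent at zero we have $0\le\psi(x)\le\Lambda x$, and the expectations telescope.

Using quantiles of $\nu$, choose a set $U\supset\{0,1\}$ of at most $4m$ points such that each open interval between consecutive points has mass at most $\frac12$. Write $d(x)=\operatorname{dist}(x,U)$, $d_n=d(M_n)$ and $\delta_n=|M_{n+1}-M_n|$. Then

$$\mathbb P(\delta_n\ge d_n\mid\mathcal F_n)\ge\tfrac12. \tag{8}$$

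The martingale is absorbed at 0 and 1, so all sums below may be restricted to the times with $0<M_n<1$.

*Step 1: large increments.* Put $e_n=d_n+\lambda^2$, $g(t)=(1+t)\ln(1+t)-t$ and $G_n=e_ng(\delta_n/e_n)$. For $u\in U$, take $\psi_u''(x)=1/(|x-u|+\lambda^2)$. If $u$ is nearest to $M_n$, the summand in (7) is at least $\int_0^{\delta_n}\frac{\delta_n-t}{e_n+t}\,dt=G_n$. Summing (7) over $u$ gives

$$\mathbb E\sum_nG_n\le CmLM_0. \tag{9}$$

*Step 2: distance to $U$.* Let $\Sigma=\mathbb E\sum_nd_n$, which is finite, and let $K=L^{1/4}$. We split the terms $d_{n+1}$ into three classes.

First, the terms with $d_{n+1}\le d_n/2$ contribute at most $\Sigma/2$.

Second, suppose that $\delta_n>Kd_n$. Then $d_{n+1}\le2\delta_n$. If $\delta_n\ge Ke_n/2$, we have $\delta_n\le CG_n/\ln L$. Otherwise $d_n<\lambda^2$ and $\delta_n<K\lambda^2$. By (9), this class contributes at most $CmLM_0/\ln L+2K\lambda$.

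Third, in all remaining cases $M_n\in T(M_{n+1})$, where

$$T(x')=\{x:\ |x-x'|\le Kd(x),\ \ d(x)<2d(x')\}.$$

This class contributes at most

$$\int d(x')\,\mathbb E\,\#\{n:M_n\in T(x')\}\,\nu(dx').$$

Every $x\in T(x')$ satisfies $|x-x'|\le2Kd(x')$ and $d(x)\ge d(x')/(2K)$. Apply (7) with $\psi''=1$ within distance $3Kd(x')$ of $x'$, and $\psi''=0$ elsewhere. By (8), each visit to $T(x')$ adds at least $d(x')^2/(16K^2)$ in conditional expectation. The expected number of visits is thus at most $96K^3M_0/d(x')$, and the class contributes at most $96K^3mM_0$.

Since $d_0\le M_0$, the three bounds give

$$\mathbb E\sum_ne_n\le\Sigma+\lambda\le Cm(M_0+\lambda)L/\ln L. \tag{10}$$

*Step 3: total variation.* If $u\in U$ is nearest to $M_n$, then

$$\mathbb E[\delta_n\mid\mathcal F_n]\le2d_n+\big(\mathbb E[\,|M_{n+1}-u|\mid\mathcal F_n]-|M_n-u|\big).$$

Apply (7) to $|x-u|$ for each $u$. It follows that $\mathbb E\sum_n\delta_n$ also satisfies the final bound in (10).

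*Step 4.* Put $y=\sqrt{\ln L}$ and $v_n=y(|\xi_{n+1}|-y)_+$. Then $\mathbb E[\exp(v_n)\mid\mathcal F_n]\le1+2\exp(-y^2/2)\le3$. Young's inequality $vt\le g(t)+\exp(v)$ gives

$$|\xi_{n+1}|\delta_n\le y\delta_n+\big(G_n+e_n\exp(v_n)\big)/y.$$

Sum over $n$ and use (9), (10) and Step 3. ∎

**Lemma 7.** *For every $w\ge1$, every $w$-window policy has $r\ge\exp(-C2^w\sqrt w\,L/\sqrt{\ln L})$.*

*Proof.* By (2), we may assume $w\le L$. Take an environment that alternates between $P$, where arm 1 is better, and $Q$, where arm 2 is better. For $\theta\in[0,1]$, let $\mathbb P_{\theta,z}$ describe the policy started from the window $z$ under the constant means $\mu=(1-\theta)P+\theta Q$. Put $\kappa=1-(1-\lambda)^{2w}$ and

$$h_\theta(z)=\sum_{n\ge1}\kappa(1-\kappa)^{n-1}\,\mathbb P_{\theta,z}(A_{nw}=2).$$

*The function $h_\theta$ varies slowly in $\theta$.* Stop after each block of $w$ slots with probability $\kappa$, and let $\zeta$ be the number of blocks. Then $\mathbb E\zeta\le1/\lambda$. Define $M_n=h_\theta(Z_{nw})$ for $n<\zeta$, and $M_n=\mathbf 1\{A_{\zeta w}=2\}$ for $n\ge\zeta$. This is a martingale with $M_0=h_\theta(z)$.

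Given the past, the next block has density at most one with respect to the measure

$$\sum_{(i_1,\dots,i_w)\in\{1,2\}^w}\delta_{(i_1,\dots,i_w)}\otimes\bigotimes_{j=1}^w\mathcal N(\mu_{i_j},1),$$

because the density is a product of action probabilities. Let $\nu$ be the image of this measure under $h_\theta$, restricted to $(0,1)$. Its mass is at most $2^w$.

The score of block $n$ is $\xi_n=\sum_t(Q-P)_{A_t}(X_{A_t,t}-\mu_{A_t})$, with the sum taken over the block. The variable $\xi_n/(B\sqrt w)$ satisfies the moment condition of Lemma 6. We have $|\partial_\theta\mathbb P_{\theta,z}(A_{nw}=2)|\le B\sqrt{nw}$, so we may differentiate term by term:

$$\partial_\theta h_\theta(z)=\mathbb E\Big[M_\zeta\sum_{n\le\zeta}\xi_n\Big]=\sum_{n\ge1}\mathbb E\big[\xi_n(M_n-M_{n-1})\big].$$

By Lemma 6, $|\partial_\theta h_\theta|\le\Gamma(h_\theta+\lambda)$ with $\Gamma=C2^w\sqrt w\,L/\sqrt{\ln L}$. Hence $h_1\le e^\Gamma(h_0+\lambda)$, and for every $z$,

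$$h_0(z)+1-h_1(z)+\lambda\ge e^{-\Gamma}. \tag{11}$$

*A good policy makes $h_0+1-h_1$ small.* Let $S_t$ be the state at slot $t$, and note that $\kappa(1-\kappa)^{n-1}\le4w\lambda(1-\lambda)^{2nw}$. The probability of a mistake at slot $t+nw$ is at least

$$(1-\lambda)^{nw}\,\mathbb E\big[\mathbf 1\{S_t=P\}\,\mathbb P_{0,Z_t}(A_{nw}=2)\big].$$

So the long-run average of $\mathbb E[\mathbf 1\{S_t=P\}h_0(Z_t)]$ is at most $\sum_{n\ge1}4w\lambda(1-\lambda)^{nw}r\le4r$.

Next, count the mistakes in the $Q$-segment that starts at $t+1$, taking the count to be zero if there is no such segment. Its expectation is at least

$$\sum_{n\ge1}\lambda(1-\lambda)^{nw-1}\,\mathbb E\big[\mathbf 1\{S_t=P\}\,\mathbb P_{1,Z_t}(A_{nw}=1)\big].$$

So the long-run average of $\mathbb E[\mathbf 1\{S_t=P\}(1-h_1(Z_t))]$ is at most $4wr$.

Since $\mathbb P(S_t=P)\to\frac12$, (11) and (2) give $e^{-\Gamma}\le16wr+\lambda\le17wr$. ∎

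We can now state the main result.

**Theorem 1.** *Let $\lambda\to0$ and $L=\ln(1/\lambda)$.*

(i) *For all $w\ge16$,*

$$c\min\Big\{1,\frac{2^{w-C\sqrt w}}{\sqrt{\ln L}}\Big\}\le\mathcal E(w,\lambda)\le C\,\frac{2^w\sqrt w}{\sqrt{\ln L}}.$$

*The upper bound holds for all $w\ge1$. In particular, $\mathcal E\to0$ if $w\le(\frac12-\epsilon)\log_2\ln L$ for a fixed $\epsilon>0$.*

(ii) *Suppose that $w\ge(\frac12+\epsilon)\log_2\ln L$ for a fixed $\epsilon>0$, and that $w\Delta_m^2/L\to s\in[0,\infty]$. Then, with $x$ given by (3),*

$$\mathcal E(w,\lambda)\to\begin{cases}\frac12,& s\le4,\\[2pt] \frac{s}{16}\big(x+x^2(1+\ln x)\big),&4\le s\le s^*,\\[2pt] 1,& s\ge s^*\approx30.67.\end{cases}$$

*Proof.* The upper bound in (i) is Lemma 7. For the lower bound, monotonicity lets us assume $w\le L$. Use Algorithm 1 with the session rule of Lemma 2, no detector, and $\gamma=\sqrt\lambda$. For $w=O(L)$, Lemma 1 gives

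$$r\le\lambda^{1/2-\eta-o(1)}+Cw\exp\big(-c\eta NL/\sqrt{\ln L}\big). \tag{12}$$

Taking $\eta=\frac14$ proves (i).

In (ii) we have $N/\sqrt{\ln L}\to\infty$, so $p_e\le\lambda$ eventually for every fixed $\eta$. For $s\le4$, (12) gives an exponent of at least $\frac12-\eta$. For $4<s\le s^*$, use the detector of Lemma 4 with $\gamma=\max\{\alpha,\lambda^a\}$. Lemma 1 and (4) give

$$r\le\lambda^{a-\eta-o(1)}+\lambda^{1+b-a-o(1)}=\lambda^{a-\eta-o(1)}.$$

Let $\eta\to0$. Monotonicity covers $s>s^*$.

The converse is Lemma 5 for $4\le s<s^*$. It follows by monotonicity for $s<4$, and from (2) for $s\ge s^*$. ∎

For example, the exponent is about $0.537$ at $s=8$ and $0.684$ at $s=16$. The proof of (12) does not use the minimum jump size. Thus the promise that both arms jump improves the exponent only when $s>4$.

We can also assess the test of [1]. Split the window into equal halves and fire when their averages differ by more than $\Delta_m/2$. The difference has variance $4/w$, so $\alpha,\beta\le2e^{-w\Delta_m^2/32}$. By Lemmas 1 and 2, this test gives the exponent one at $s=32$. Its window is within $4.4\%$ of the shortest one that any policy can use.

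## 4 Case-Study: RAT Selection with Two Known States

In the wireless example of [1], a user chooses between a sub-6GHz band and a mm-wave band, while the link alternates between line-of-sight and blocked states. The mean rewards can be computed from the network geometry.

Accordingly, let the environment alternate between two *known* pairs $P$ and $Q$ with different better arms. Let $\Delta_m=\min_i|P_i-Q_i|>0$, and define $\mathcal E$ for this single environment.

**Theorem 2.** *Theorem 1(i) holds in this setting. Under the assumptions of Theorem 1(ii),*

$$\mathcal E(w,\lambda)\to\begin{cases}\frac12+\frac14\sqrt{s(4-s)},& s\le2,\\[2pt] 1,& s\ge2.\end{cases}$$

*Proof.* The proof of Lemma 7 uses only one alternating environment, so part (i) carries over. By monotonicity and (2), it remains to treat $s\le2$. Let $a$ now denote the claimed exponent. It satisfies $\sqrt{2a}-\sqrt s=\sqrt{2(1-a)}$.

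For achievability, compare the window average with the mean that the played arm has when it is the better arm. Fire if it deviates towards the other state by more than $\sqrt{2aL/w}$. Then $\alpha\le\gamma:=\lambda^a$. In a bad stretch, each fresh block of $w$ rewards fires with probability at least $\lambda^{1-a+o(1)}$. Hence we may take $H\le\lambda^{a-1-o(1)}$. Lemmas 1 and 2, with $\beta=1$, give $r\le\lambda^{a-\eta-o(1)}$ for every small $\eta>0$.

For the converse, (2) covers $s=2$, so let $s<2$. Label the arms and states so that arm 1 has the smaller jump and is better in $P$. Suppose that $r\le\lambda^{a'}$ along a sequence, with $a<a'<1$. As in (6), a window in state $P$ triggers with probability at most $\lambda^{a'-o(1)}$. The mean vector of any window of arm 1 is within distance $\Delta_m\sqrt w$ of its value in state $P$. By (5), every window triggers with probability $o(\lambda^{1-a})$.

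Put $\ell=\lceil\lambda^{a-1}\rceil$, and condition on state $P$ in slots $t-w,\dots,t-1$ and state $Q$ in slots $t,\dots,t+\ell$. As in Lemma 5, for at least half of the slots $t$, the window $Z_{t-1}$ is quiet on arm 1 with probability at least $\frac34$. A union bound over triggers shows that arm 1 is then played through slot $t+\ell$ with probability at least $\frac12$. Thus $r\ge c\lambda\ell\ge c\lambda^a$, a contradiction. ∎

Knowing the channel states therefore shortens the window needed for the exponent one by a factor of $s^*/2\approx15.3$. With known means, a missed change remains visible in every later window. With unknown means, it can be seen only while it passes through the window.

## 5 Conclusion

We have determined the regret exponent of finite-window policies for the two-armed Gaussian bandit with simultaneous changes. A triple-logarithmic window is necessary and sufficient for the exponent $\frac12$. Further memory does not raise the exponent until the window is logarithmic, and the remaining trade-off is explicit.

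These results are asymptotic, and the short-window construction is not intended for practical change rates. We have not determined the subpolynomial factors, or the exponent inside the critical range $w=(\frac12+o(1))\log_2\ln\ln(1/\lambda)$.
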